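# The Limits of Consistent Learning for Top-Down Tree Transducers

Claude

*Autonomous unpublished manuscript*

#### Abstract

Boiret, Lemay and Niehren learn deterministic top-down tree transducers (DTOPs) over a fixed top-down schema from polynomially many examples. The output trees of these examples may be exponentially large, and they suggest storing them as DAGs. We show that no compression of output trees turns their theorem into identification from polynomial time and data in the standard sense, in which the learner must return a DTOP consistent with its sample. The lower bound is unconditional. It holds for every encoding of individual output trees, computable or not, and for every schema that is not *word-like*, provided that the output alphabet has a binary symbol and two constants. On word-like schemas, DAGs suffice.

We then classify the schemas for two relaxations. If hypotheses may be represented succinctly, identification is possible exactly for the *narrow* schemas, unless NP ⊆ P/poly. If the running time may also depend on the size of the target, a new fitting algorithm makes identification possible for all schemas. When the inputs are DAGs too, this last result holds exactly for the *non-expansive* schemas, unless P = NP.

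## 1 Introduction

A user who wants to convert XML documents from one schema to another may find it easier to give examples than to write a program. A system that infers the program should meet three expectations: a moderate amount of data should suffice, the answer should come quickly, and the program should at least reproduce the examples given.

These are the requirements of identification from polynomial time and data, due to Gold [6] and de la Higuera [4]. They can be met for deterministic finite automata and for total subsequential word transducers [13]. For these machines the third requirement, *consistency*, comes for free, since a learner in doubt can return the prefix tree of its sample.

Boiret, Lemay and Niehren [2], extending [9], learn the normal form [5] of a DTOP whose domain is a given top-down schema. Their model departs from the standard one in two respects. It counts the examples instead of measuring their size, and it allows the learner to fail on samples that are not characteristic. They observe that copying can make output trees exponentially large, and propose minimal DAGs as a remedy. It is natural to expect that their theorem then holds in the standard model.

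In the present paper, we show that it does not. We fix a top-down schema, and an output alphabet with a binary symbol and two constants. The contributions are the following.

1. We prove that if the schema lets an unbounded subtree have a sibling that is not fixed, then no encoding of output trees makes DTOPs identifiable. For all other schemas, which we call word-like, DAGs do.
2. We allow any representation of DTOP transformations that can be evaluated in polynomial time. Unless NP ⊆ P/poly, identification is then possible exactly when the schema does not contain two independent lists of bits, in a sense made precise below.
3. We give an algorithm that fits a DTOP to a sample with DAG outputs, in time polynomial in the sample and in the smallest consistent DTOP. It yields a consistent learner for every schema, if the time bound may depend on the target. We also determine, assuming P ≠ NP, the schemas for which the inputs may be DAGs as well.

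The theorem of [2] is not contradicted. Our results show that its model cannot be strengthened to the standard one, already for the schema of its running example, and that relaxing the time bound is enough to recover both polynomial data and consistency.

#### Related Work

For sequential tree-to-word transducers, consistency is an obstacle even without compression. Laurence et al. [8] let their learner abstain, and Mayer, Hamza and Kunčak [12] prove that consistency is NP-complete for a single state. These are the closest negative results that we know of. DTOPs behave differently: consistency is decidable in polynomial time on uncompressed samples (Theorem 9), and our main lower bound needs no complexity assumption.

De la Higuera [4] proves non-identifiability by finding small machines that only long examples can separate. Compression can remove such obstacles, as in the query learning of multiplicity tree automata from DAGs [11]. We use his argument on the union of two characteristic samples (see also [7]) to show that certain trees must have short codes under *every* encoding.

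Falling back on a default consistent hypothesis is Gold's technique [6, 1]. Evaluating a DTOP into a DAG is from [10], and the DAGs in our lower bounds are essentially ordered binary decision diagrams [3]. The self-reduction in Section 7 is Selman's argument on P-selective sets [15]. The analysis of our fitting algorithm, which measures progress against an unknown small proof, is inspired by that of clause learning in [14].

#### Outline

Section 2 illustrates the ideas, and Section 3 fixes notation. Section 4 defines the learning model and states the main theorem. Section 5 presents the fitting algorithm. Sections 6, 7 and 8 treat arbitrary encodings, succinct hypotheses and compressed inputs.

## 2 Illustration of Ideas

The running example of [2] has inputs P(s₁, s₂), where s₁ is a list of A's and s₂ is a list of B's. Consider the inputs P(A^β #, B^k #) with β ∈ {0,1} and 1 ≤ k ≤ n. Let the output be the complete binary tree of depth n that carries g(β, w_k) at each address w ∈ {0,1}ⁿ. Each such tree depends on one bit of the address, so its DAG has size O(n).

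A DTOP can read β only in the left subtree of P, and k only in the right one. It must therefore output the whole binary tree before it moves below P. At each address w, it then sends a state down the B-list. This state does not know k yet, so it must remember all of w. A sample of size O(n²) thus forces about 2ⁿ states.

One might hope for an encoding under which these trees are expensive, while those needed for teaching are cheap. But each of them is also the output of a transducer of size O(n) on sufficiently long inputs, and these transducers agree on all shorter inputs. To teach them, all but one of the trees must be shown. So any encoding that achieves polynomial data makes them cheap.

In this example, no small consistent DTOP exists. When one does exist, it is still not obvious how to find it. Producing output as early as possible, as in [2], computes a common prefix of many DAGs, which can be exponentially large. Our algorithm instead follows a single output branch for each input path in each round.

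## 3 Preliminaries

We fix ranked alphabets F and G. We assume throughout that G contains a binary symbol g and constants 0 and 1.

### 3.1 Trees and Paths

We use the notation of [2]. A *path* u is a sequence of steps fi, each leading from a node labeled f to its i-th child. An *npath* uf also gives the label of the node reached. We write s ⊨ u and s ⊨ uf if these belong to the tree s, and u⁻¹s for the subtree at u. For a relation R ⊆ T_F × T_G, let

(u,v)⁻¹R = {(u⁻¹s, v⁻¹t) | (s,t) ∈ R, s ⊨ u, t ⊨ v}.

Let R_f be the set of pairs of R whose input has root f. For R ≠ ∅, let out(R) be the largest common prefix of the outputs of R. It has a leaf ⊥ at each topmost node where two outputs have different labels.

### 3.2 Schemas

A *schema* is a nonempty language D ⊆ T_F recognized by a deterministic top-down tree automaton. Constants and polynomials may depend on D.

For a path u of some tree of D, the *residual* D_u = u⁻¹D is again a schema. There are finitely many residuals. In a tree of D, the subtree at u can be replaced by any tree of D_u without leaving D.

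We fix a smallest tree e_E in each residual E. For s ∈ D_u, let u[s] ∈ D be the tree with s at path u, and with the appropriate trees e_E hanging off that path.

A *cycle* of E is a nonempty path π with E_π = E. Every infinite schema has a residual with a cycle. By the minimality of e_E,

(∗) if π is a cycle of E, then e_E ⊭ π.

### 3.3 Top-Down Tree Transducers

A DTOP M has an axiom, which is a tree over G with calls q⟨x₀⟩ at some leaves, and at most one rule q(f(x₁,…,x_k)) → rhs(q,f) for each q and f, with calls q′⟨x_i⟩. It computes a partial function ⟦M⟧. We make it total when needed by giving the missing rules the right-hand side 0.

The class DTOPI_td(D) consists of the restrictions of total DTOPs to D. A finite relation R is *realizable* if R ⊆ ⟦M⟧ for some DTOP M. So a finite relation with inputs in D is realizable if and only if it is a sample of some member of the class.

**Lemma 1.** *Let M be a total DTOP.*

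*(a) For each context c with holes y₁,…,y_k, there is a tree M(c) over G and calls q⟨y_i⟩, such that ⟦M⟧(c[s₁,…,s_k]) is obtained by replacing each q⟨y_i⟩ by the output of q on s_i.*

*(b) If ⟦M⟧(s) ⊨ vγ, then s has an npath uf such that ⟦M⟧(s′) ⊨ vγ for all s′ ⊨ uf.*

*Proof.* For (a), run M until it reaches the holes. For (b), the rules that produce the branch vγ are applied along a single npath of s, and depend only on that npath; compare [2, Proposition 22]. □

A DTOP over D is *trimmed* if all its states and rules are used. It is *compatible* if all paths u at which a given state is called have the same residual D_u, the *domain* of that state. It is then *earliest* if every state produces at least two different root symbols on its domain.

Every τ ∈ DTOPI_td(D) has a unique minimal transducer can(τ) with these three properties. It is obtained from any other one by merging equivalent states [2, Proposition 56, Lemmas 59 and 61]. We write |τ| for the number of nodes in the axiom and rules of can(τ). The DTOPs returned by our algorithms may share subterms of their rules, and the size of a general DTOP is measured with this sharing.

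## 4 Learning from Compressed Examples

### 4.1 Learning Model

An *encoding* is any injective map from T_G to bit strings. A sample S is written as a list of pairs, each consisting of an uncompressed input tree and the code of an output tree. Its length is ‖S‖. The *DAG encoding* writes down the minimal DAG of a tree.

**Definition 2.** The class DTOPI_td(D) is *identifiable* under an encoding if there are an algorithm *learn*, which returns DTOPs, a function *char*, and polynomials a and b, such that the following hold for every τ in the class and every finite S ⊆ τ.

- **Data:** char(τ) ⊆ τ and ‖char(τ)‖ ≤ a(|τ|).
- **Convergence:** if char(τ) ⊆ S, then learn(S) defines τ on D.
- **Consistency:** learn(S) defines on D a member of the class that contains S.
- **Time:** learn(S) is computed in time b(‖S‖).

We consider two relaxations.

With *succinct hypotheses*, the learner may return any string h. Some fixed convention must associate with h a member τ_h of the class, and "τ_h(s) ⊨ vγ" must be decidable in polynomial time from h, s and vγ. Ordinary DTOPs are a special case.

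With *target-dependent time*, the time bound is b(‖S‖ + |τ|).

### 4.2 Classification of Schemas

**Definition 3.** An npath uf of a schema E is a *fork* if E_{ufi} has at least two trees for at least two indexes i. The *fork depth* of E is the supremum, over its npaths, of the number of prefixes that are forks. We call E *deep* if its fork depth is infinite. A schema D is

- *word-like* if D_{ufi} is finite for every fork uf and every i;
- *narrow* if for every npath uf, at most one index i has a deep residual D_{ufi};
- *expansive* if some residual E contains a tree with paths u₁ and u₂, neither a prefix of the other, such that E_{u₁} = E_{u₂} = E.

Word-like schemas are narrow, since deep schemas are infinite. Narrow schemas are not expansive: the node where u₁ and u₂ separate is a fork on a cycle of E, so E is deep, and so are the two children that lead back to E.

**Example 4.** Every schema of monadic trees is word-like. The schema of Section 2 is narrow but not word-like. The pairs of two lists over {0,1}, built with a binary symbol *cons*, form a schema that is neither narrow nor expansive. The set of all binary trees is expansive.

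**Theorem 5.** *Let D be a schema, and let G contain a binary symbol and two constants.*

1. *If D is word-like, then DTOPI_td(D) is identifiable under the DAG encoding. Otherwise, it is not identifiable under any encoding.*
2. *If D is narrow, then the class is identifiable with succinct hypotheses under the DAG encoding. Otherwise, identifiability with succinct hypotheses under any encoding implies NP ⊆ P/poly, and under the DAG encoding it implies P = NP.*
3. *The class is always identifiable in target-dependent time under the DAG encoding. If input trees are given as DAGs too, this remains true for non-expansive D, and implies P = NP for expansive D.*

*Proof.* The positive statements follow from Proposition 12, applied to Propositions 16 and 18, and to Theorem 9 with Proposition 21. The negative ones are Corollary 15 and Propositions 20 and 22. □

## 5 Consistent Transducers

In this section, inputs are uncompressed and outputs are nodes of one shared minimal DAG. In particular, equality of subtrees is easy to test.

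### 5.1 Certificates

If R ≠ ∅ and all outputs of R have the same root γ, of rank k, then the *children* of R are the relations (ε,γl)⁻¹R for 1 ≤ l ≤ k.

**Definition 6.** Let K be a finite set of finite relations. By recursion on the height of the inputs, K *covers* a finite relation R if, for every f with R_f ≠ ∅, either R_f ∈ K or K covers (fi,ε)⁻¹R for some 1 ≤ i ≤ rank(f).

We call K a *certificate* if every member of K is nonempty, has a single input root and a single output root, and has all its children covered by K.

Covering is monotone in K, and R is covered if and only if all R_f are. It can be tested in polynomial time, since the recursion makes at most one call per input path.

**Lemma 7.** *If a certificate K covers a nonempty relation R with a single output root, then it covers the children of R.*

*Proof.* We use induction on the height of the inputs. Let C be a child of R, and let R_f ≠ ∅. If R_f ∈ K, then its child C_f is covered. Otherwise some (fi,ε)⁻¹R is covered. By induction, so is its child (fi,ε)⁻¹C, and hence C_f. □

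**Lemma 8.** *Let S be a finite relation whose inputs have ℓ nodes in total.*

*(a) From S and a certificate that covers it, a DTOP realizing S can be computed in polynomial time.*

*(b) If a DTOP of size m realizes S, then a certificate with O(mℓ) members covers S.*

*Proof.* We may assume S ≠ ∅.

(a) Let K be the certificate. Take a state q_R for each nonempty covered relation R = (u,ε)⁻¹R₀, where R₀ is S or a child of a member of K. For a nonempty covered relation T with single input root f, define a term ρ(T) as follows.

- If T ∈ K has output root γ and children C₁,…,C_k, then ρ(T) = γ(ρ(C₁),…,ρ(C_k)).
- Otherwise, ρ(T) = q_{T′}⟨x_i⟩, where i is such that T′ = (fi,ε)⁻¹T is covered.

The axiom is q_S⟨x₀⟩, and rhs(q_R,f) = ρ(R_f) whenever R_f ≠ ∅. All states called here have the form above. There are polynomially many states, and the rules share one G-labeled node per member of K. By induction, first on the height of the inputs and then on that of the outputs, ρ(T) evaluates to t on s for all (s,t) ∈ T.

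(b) Let M be a total DTOP realizing S. We may assume that its axiom is q₀⟨x₀⟩, by adding a state q₀ whose f-rule is the old axiom with each q⟨x₀⟩ replaced by rhs(q,f). The size remains O(m).

For a path u of an input of S and a state q, let R(u,q) pair each input subtree at u with the output of q on it. For an npath uf of an input and a subterm z of an f-rule, let R(uf,z) pair each f-rooted input subtree at u with the value of z on it. Let K consist of all R(uf,z) where z is not a call. We have

R(u,q)_f = R(uf, rhs(q,f)) and (fi,ε)⁻¹R(uf, q⟨x_i⟩) = R(ufi, q).

By downward induction on |u|, all relations R(uf,z) and R(u,q) are therefore covered. The children of R(uf, γ(z₁,…,z_k)) are the relations R(uf,z_l), so K is a certificate. It covers S = R(ε,q₀). □

### 5.2 Fitting Algorithm

The algorithm of Figure 1 builds a certificate in rounds.

```
fun fit(S)
  K := ∅
  while K does not cover S do
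    New := ∅
    probe(S)
    if New = ∅ then fail
    K := K ∪ New
  return the DTOP of Lemma 8(a)

proc probe(R)
  for each f such that K does not cover R_f do
    T := R_f
    while T has a single output root and a child C not covered by K do
      T := C
    if T has a single output root then add T to New
    for i = 1, ..., rank(f) do probe((fi,ε)⁻¹T)
```

*Figure 1: The fitting algorithm.*

**Theorem 9.** *For every finite relation S with uncompressed inputs and DAG outputs, fit(S) returns a DTOP realizing S if there is one, and fails otherwise. Its running time is*

*(a) polynomial in ‖S‖ + m, if some DTOP of size m realizes S;*

*(b) polynomial in ‖S‖, if the number of pairs of S is bounded by a constant;*

*(c) always polynomial in the uncompressed size of S.*

*Proof.* The relation T is never covered by K, so it is nonempty and is not in K. It is added to New only when all its children are covered. Hence K remains a certificate, and grows in each round that does not fail. In particular, any returned DTOP realizes S.

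A round makes at most one call of *probe* per input path u of S. In this call, T has the form ((u,v)⁻¹S)_f. The inner loop runs at most as often as the DAG is high. So a round takes time polynomial in ‖S‖ + |K|, and adds at most ℓ relations, where ℓ is the number of input nodes.

Every member of K is a set of at most |S| pairs of subtrees of S. It is also determined by an input npath and an output path. These two descriptions bound the number of rounds, and give termination, (b) and (c).

Now let K* be any certificate that covers S. We claim that *if R is covered by K\* but not by K, then probe(R) adds a member of K\* to New.*

The proof is by induction on the height of the inputs. Some R_f is covered by K* but not by K. The inner loop preserves both properties, the first one by Lemma 7. Consider the final value of T. If T ∈ K*, then T has a single output root and is added to New. Otherwise, K* covers some (fi,ε)⁻¹T. This relation is not covered by K, because T is not. So the induction hypothesis applies to its recursive call.

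Thus, if S is realizable, no round fails, and each round adds a new member of K* to K. By Lemma 8(b) there are O(mℓ) rounds, so |K| = O(mℓ²). This proves (a). □

We record some consequences for later use.

**Lemma 10.** *Let R be a nonempty finite relation.*

*(a) R is realizable if and only if all R_f are.*

*(b) If R is realizable and v is a path of out(R), then (ε,v)⁻¹R is realizable.*

*(c) If R = R_f, then R is realizable if and only if, for each ⊥-leaf v of out(R), some (fi,v)⁻¹R is realizable.*

*(d) If R is realizable and all its inputs have the form c[s] for one context c with its hole at u, then (u,ε)⁻¹R is realizable.*

*Proof.* By Lemma 8, being realizable is the same as being covered by a certificate. Then (a) holds since a union of certificates is a certificate, and (b) follows from Lemma 7.

For (c), let R be realizable. By (b), some certificate covers (ε,v)⁻¹R. This relation has two different output roots, so it is not a member of the certificate. Hence some (fi,v)⁻¹R is covered. Conversely, we obtain an f-rule for R by placing at each ⊥-leaf v of out(R) the axiom of a DTOP for (fi,v)⁻¹R, with x₀ renamed to x_i.

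For (d), take M(c) as the axiom, where M realizes R. □

### 5.3 From Fitting to Identification

Let learn_D be the algorithm of [2]. The next lemma adds size bounds to its correctness theorem. The proof is in the appendix.

**Lemma 11.** *Every τ ∈ DTOPI_td(D) has a sample S_τ, of length polynomial in |τ| under the DAG encoding, such that learn_D returns can(τ) in time polynomial in ‖S‖ + |τ| on every finite S with S_τ ⊆ S ⊆ τ.*

**Proposition 12.** *Under the DAG encoding, if some algorithm satisfies Consistency and Time, then DTOPI_td(D) is identifiable. The same holds for each of the two relaxations.*

*Proof.* If D is finite, let char(τ) = τ and use the given algorithm.

Otherwise, let char(τ) consist of S_τ and of |τ| distinct examples with inputs of size O(|τ|), obtained by pumping a cycle. The output on an input s has a DAG of size O(|s|·|τ|), so Data holds. Every S ⊇ char(τ) has ‖S‖ ≥ |τ|. Hence there is a polynomial p such that learn_D needs at most p(‖S‖) steps on all such samples of τ.

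The learner runs learn_D for p(‖S‖) steps. If this yields a DTOP, the learner makes it total, evaluates it into a DAG on each input of S, and returns it if it agrees with S. In all other cases, it calls the given algorithm. □

## 6 Arbitrary Encodings

### 6.1 Trees with Short Codes

For w ∈ {0,1}ⁿ, let ŵ be the output path g(w₁+1)…g(w_n+1). Let κ, β ∈ {0,1}, and let ψ: {0,1}ⁿ → {0,1} depend on at most three coordinates. We define t_κ(β,ψ) as the complete binary g-tree of depth n that carries

g(κ, g(β, ψ(w)))

at each path ŵ. For each n, there are O(n³) such trees. Each of them has at most eight different subtrees at any depth up to n.

**Lemma 13.** *Let D be infinite. There is a constant d with the following property. If Data and Convergence hold under some encoding, with any nondecreasing bound a, then for each n ≥ 1 there is a κ such that all trees t_κ(β,ψ) have codes of length at most a(dn).*

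*Proof.* Let E = D_{u₀} have a cycle π. By (∗), π has a prefix π′fi such that e_E contains π′ with a label other than f. For 1 ≤ k ≤ n, put u_k = u₀π^{k−1}π′fi. These paths are nested and have length O(n). A tree of D can follow u_k to its end, and it can also leave u_k at its last step.

Let t be one of our trees. We define τ_t(s) = t if s ⊨ u_n. Otherwise, s contains exactly k < n of the paths u₁,…,u_n, and τ_t(s) is the complete binary tree of depth k with leaves 0.

We construct a DTOP for τ_t. Its states are the pairs (u,t′), where the path u is a proper prefix of u_n, and t′ is a subtree of t whose depth is the number of paths among u₁,…,u_n that are prefixes of u. The axiom calls (ε,t). In state (u,t′), let uf′j be the next prefix of u_n. On any other symbol than f′ allowed by D, the state outputs 0. On f′, it outputs

- t′, if uf′j = u_n;
- g((uf′j,t₁)⟨x_j⟩, (uf′j,t₂)⟨x_j⟩), if uf′j = u_k with 1 ≤ k < n, where t′ = g(t₁,t₂);
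- (uf′j,t′)⟨x_j⟩ otherwise.

There are O(n) states, and the rules have bounded size. The transducer is trimmed. It is compatible, since each state is called at only one input path. It is earliest, since each state outputs root g if the input follows the next u_k to its end, and 0 if the input leaves it at its last step. Hence |τ_t| ≤ dn for a constant d.

Suppose that two different trees t and t′ both have codes longer than a(dn). Then neither char(τ_t) nor char(τ_{t′}) has an input containing u_n. The two transformations agree on all other inputs, so char(τ_t) ∪ char(τ_{t′}) is a sample of both. By Convergence, τ_t = τ_{t′}, which is false.

So at most one of the trees has a long code, and we choose κ to avoid it. □

### 6.2 Samples without Small Transducers

**Proposition 14.** *Let D not be word-like. For all n ≥ 1 and κ, there is a realizable sample of 2n+2 examples, with inputs in D of size O(n) and outputs among the t_κ(β,ψ), such that every DTOP realizing it has at least 2ⁿ states.*

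*Proof.* There are an npath uf and indexes i ≠ j such that D_{ufi} is infinite and D_{ufj} contains two trees b₀ ≠ b₁. Fix a context c[y₁,y₂] of a tree of D, with y₁ at ufj and y₂ at ufi.

In the schema D_{ufi}, let u₀ lead to a residual E with a cycle π, and put s_k = (u₀π^k)[e_E] for 0 ≤ k ≤ n. By (∗), s_k ⊨ u₀π^l if and only if l ≤ k. So a DTOP can determine k from s_k by following one path. It can also determine β from b_β, by following a path on which b₀ and b₁ first differ.

Let ψ_k(w) = w_k for k ≥ 1, and ψ₀(w) = 1 − w₁. The sample is

S = {(c[b_β, s_k], t_κ(β,ψ_k)) | β ∈ {0,1}, 0 ≤ k ≤ n}.

To realize it, follow u without output. At f, output the complete tree with g(κ, g(p⟨x_j⟩, q_w⟨x_i⟩)) at each ŵ, where p maps b_β to β and q_w maps s_k to ψ_k(w).

Now let M be any DTOP realizing S. Fix w, and consider the sibling paths v₁ = ŵ g2 g1 and v₂ = ŵ g2 g2. The label at v₁ can be changed by changing only y₁. So M(c) has a call on y₁ at a prefix of v₁. Since ψ₀(w) ≠ ψ₁(w), it likewise has a call on y₂ at a prefix of v₂.

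Calls are leaves, and v₁ and v₂ have the same proper prefixes. So the two calls are at v₁ and v₂ themselves. The state called at v₂ maps s_k to w_k for all k ≥ 1. Different words w therefore give different states. □

**Corollary 15.** *Let D not be word-like, and fix any encoding. If the four conditions of Definition 2 hold with arbitrary nondecreasing bounds a and b, then there is a constant d such that*

b(dn² + dn·a(dn)) ≥ 2ⁿ *for all n ≥ 1.*

*In particular, a and b cannot both be polynomial, or even quasi-polynomial.*

*Proof.* Take κ from Lemma 13. The sample of Proposition 14 then has length at most dn² + dn·a(dn), for a large enough d. On this sample, the learner must write down 2ⁿ states. □

Only the length of the answer matters in this proof. The bound thus also holds for learners of unlimited computing power whose answers have at most b(‖S‖) states.

### 6.3 Word-Like Schemas

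**Proposition 16.** *If D is word-like, then a DTOP realizing a given realizable sample over D with DAG outputs can be computed in polynomial time.*

*Proof.* Call a path u *open* if u = ε or D_u is infinite. Every sibling along an open path has a singleton residual. So all trees of D containing u have the form u[s]. By Lemma 10(d), (u,ε)⁻¹S is realizable.

We take a state for each open path u of an input of S, which is to realize (u,ε)⁻¹S. The axiom calls ε. Let uf be an npath of an input. If some ufi is open, the f-rule of u just calls ufi on x_i. Otherwise all D_{ufi} are finite, so the number of pairs of ((u,ε)⁻¹S)_f is bounded in terms of D. Theorem 9(b) then gives a DTOP for this relation, from which we take the f-rule and the states that it needs. □

## 7 Succinct Hypotheses

The transducer of Proposition 14 is large, but easy to describe and to evaluate. We now ask when such descriptions can be found in general.

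### 7.1 Narrow Schemas

Let r be the maximal rank in F. Put k(0) = 2 and k(δ) = 2 + r·k(δ−1).

**Lemma 17.** *Let R be a finite relation whose inputs lie in a schema E of fork depth at most δ. If R is not realizable, then some subset of at most k(δ) pairs is not realizable.*

*Proof.* We use induction on the height of the inputs, for all E and δ at once. By Lemma 10(a) and (c), we may assume that R = R_f, and that out(R) has a ⊥-leaf v for which no (fi,v)⁻¹R is realizable. Choose two pairs whose outputs have different labels at v. If f is a constant, these two pairs suffice.

If f is a fork, then each E_{fi} has fork depth at most δ−1. For each i, the induction hypothesis gives at most k(δ−1) pairs of R whose residual at (fi,v) is not realizable. Let R′ consist of all these pairs and the two chosen above. Then v is a ⊥-leaf of out(R′), and R′ is not realizable by Lemma 10(c).

Otherwise, there is an i such that all E_{fj} with j ≠ i are singletons. By induction, there is an R′ ⊆ R with at most k(δ) pairs such that (fi,v)⁻¹R′ is not realizable. By Lemma 10(b) and (d), R′ is not realizable either. □

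By this lemma and Theorem 9(b), realizability over a residual that is not deep can be decided in polynomial time: we test all subsets of bounded size.

**Proposition 18.** *If D is narrow, then a realizable sample S over D with DAG outputs is itself a succinct hypothesis for some member of DTOPI_td(D) that contains S.*

*Proof.* The empty sample denotes the constant 0. For S ≠ ∅, we define a DTOP M_S. Its states are the pairs (u,v) for which R = (u,v)⁻¹S is nonempty and realizable. The axiom calls (ε,ε). If R_f = ∅, the f-rule outputs 0. Otherwise, it is out(R_f) with each ⊥-leaf v′ replaced by a call (ufi,vv′)⟨x_i⟩.

The index i is the least one such that D_{ufi} is not deep and (ufi,vv′)⁻¹S is realizable. If there is none, Lemma 10(c) shows that an index with a deep residual works. This index is unique since D is narrow, so we can take it without a test. In both cases, i is found in polynomial time. By induction on the inputs, each state (u,v) realizes (u,v)⁻¹S.

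To decide whether the output of M_S on s contains a given npath, we follow one branch through at most height(s) + 1 rules. A branch of out(R_f) is followed with one pointer per example into the DAG. So the decision takes polynomial time, and M_S is never written down. □

### 7.2 Lists in Deep Schemas

Let E be deep. Some path passes through two forks at nodes with the same residual. So there are a residual E′ = E_{u₀} and a cycle π of E′ whose first step fi starts at a fork. Choose j ≠ i and trees b₀ ≠ b₁ in E′_{fj}. Let c_β be the context with its hole at π, with b_β at fj, and with smallest trees elsewhere. For α ∈ {0,1}^k, we define the *list*

⟨α⟩ = u₀[c₀ c_{α₁} c₀ c_{α₂} ⋯ c₀ c_{α_k}[e_{E′}]] ∈ E.

We call the node u₀π^{2l−1} *cell l*. By (∗), it belongs to ⟨α⟩ if and only if l ≤ |α|. In that case its j-th subtree is b_{α_l}. Lists therefore have two properties.

**(L1)** A DTOP can walk to cell l, and learns the length of the list if this cell is missing. At a cell it can produce output, and send calls that read the bit or walk on.

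**(L2)** An npath of ⟨α⟩ that enters the j-th subtree of cell l belongs to every list with the same l-th bit. Any other npath of ⟨α⟩ belongs to every list of the same length.

Let φ = C₁ ∧ … ∧ C_m be a formula in n variables, with m ≥ 2 clauses of at most three literals. Let C₀ be the constant 0. Fix κ, and define

α⁰ = 0^{m+1}0^m, α^l = 0^{m+1}1^{l−1}0 for 1 ≤ l ≤ m, and t^φ_l = t_κ(0,C_l) for 0 ≤ l ≤ m.

**Lemma 19.** *The relation R_φ = {(⟨α^l⟩, t^φ_l) | 0 ≤ l ≤ m} is realizable if and only if φ is unsatisfiable. In that case, it is realized by a DTOP that walks to cell m+2 before producing any output.*

*Proof.* Let w satisfy φ. At the path ŵ g2 g2, the tree t^φ_0 has label 0, and all other t^φ_l have label 1. If R_φ were realizable, Lemma 1(b) would give an npath of ⟨α⁰⟩ that belongs to no ⟨α^l⟩ with l ≥ 1. But by (L2), an npath entering the bit of cell m+1+l belongs to ⟨α^l⟩, and every other npath belongs to ⟨α^m⟩.

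Now let φ be unsatisfiable. At cell m+2, the transducer outputs the complete tree with g(κ, g(0, ·)) at each ŵ. The remaining leaf is computed as follows. Let k ≥ 1 be the largest index with C_k(w) = 0. Walk to cell m+1+k. If the list ends earlier, with length m+1+l, output C_l(w). Otherwise, output the bit in that cell. This bit is 0 for α⁰ and α^k, and it is 1 = C_l(w) for α^l with l > k. □

### 7.3 Two Independent Lists

Lemma 19 alone does not obstruct learning, because the learner is promised a realizable sample. With two lists, we can force it to choose between two formulas.

**Proposition 20.** *Let D not be narrow. If DTOPI_td(D) is identifiable with succinct hypotheses under some encoding, then NP ⊆ P/poly. For the DAG encoding, P = NP follows.*

*Proof.* Fix a context c[y₁,y₂] of a tree of D whose holes are siblings with deep residuals, and form lists in each of them. Take κ from Lemma 13. Given formulas φ₁ and φ₂ with n variables and m clauses each, let S consist of (c[⟨ε⟩,⟨ε⟩], 0) and, for 0 ≤ l ≤ m, of

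(c[⟨α^l⟩, ⟨0^{l+1}⟩], t^{φ₁}_l) and (c[⟨0^{l+1}⟩, ⟨α^l⟩], t^{φ₂}_l).

If φ₁ is unsatisfiable, then S is realized by a DTOP that reads only the first list. A length of at most m+1 identifies the example, and longer lists are handled by Lemma 19. The same holds for φ₂ and the second list.

Conversely, let M realize S. The outputs do not all have the same root, so M(c) is a single call q⟨y_ι⟩. The state q realizes R_{φ_ι}, so φ_ι is unsatisfiable. Moreover, the output on c[⟨ε⟩,⟨0⟩] has root 0 if ι = 1, and root g if ι = 2.

We run the learner on S and evaluate this root, cutting off both computations at their polynomial time bounds and answering 1 by default. This yields an index ι such that φ_ι is unsatisfiable whenever at least one of φ₁ and φ₂ is.

Now let φ be a 3-CNF formula in z₁,…,z_n. For k = 1,…,n, compute ι for φ₁ = φ ∧ z_k and φ₂ = φ ∧ ¬z_k, and replace φ by φ_{3−ι}. Each step preserves satisfiability. At the end, the added literals form an assignment, which satisfies the original formula if any assignment does.

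This procedure runs in polynomial time, given the codes of the O(n³) trees t_κ(0,ψ). By Lemma 13, these codes form advice of polynomial length. For the DAG encoding, they can be computed directly. □

## 8 Compressed Inputs

Theorem 9(a) visits all paths of the inputs. We finally determine when the inputs may be given as DAGs too.

**Proposition 21.** *If D is not expansive, then the size of a tree of D is polynomial in its height, and hence in the size of its DAG.*

*Proof.* Consider the graph on the residuals with edges E → E_{fi}. Since D is not expansive, each node of a tree has at most one child whose residual lies in the same strongly connected component as its own. A path changes component a bounded number of times. Within a given tree, it is determined by its length and by the depths and directions of these changes. So there are polynomially many paths. □

For such schemas, the learner can simply unfold its inputs.

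**Proposition 22.** *Let D be expansive, and let both inputs and outputs be DAGs. If an algorithm satisfies Consistency in target-dependent time, then P = NP.*

*Proof.* There are a residual E = D_{u₀} and a context c[y₁,y₂] such that c[s₁,s₂] ∈ E for all s₁, s₂ ∈ E. In particular E is infinite, so it contains trees b₀ ≠ b₁.

Below u₀, place a complete binary tree of depth n made of copies of c. It has a hole at a path u_w for each w ∈ {0,1}ⁿ. For a Boolean function ψ, let s(ψ) ∈ D have b_{ψ(w)} in each hole u_w. If ψ is a constant or a clause, then s(ψ) has a DAG of size O(n). For a 3-CNF formula φ, put

S = {(s(0), 0), (s(1), 1)} ∪ {(s(C), 1) | C is a clause of φ}.

Let w satisfy φ. Choose an npath πf of b₁ such that b₀ contains π with another label. Let τ output 1 on the trees containing u_wπf, and 0 on all others. Then S ⊆ τ. The DTOP with one state per prefix of u_wπ is trimmed, compatible and earliest, so |τ| = O(n). The algorithm thus returns a DTOP realizing S within time polynomial in |φ|.

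From any DTOP realizing S, we obtain the npath of Lemma 1(b) for the output root on s(0), by following the run. This npath does not belong to s(1), so it enters some hole u_{w′}. It belongs to no s(C) either, so w′ satisfies every clause. Running the algorithm with a clock and checking w′ therefore decides satisfiability. □

## 9 Conclusions

Outside word-like schemas, a learner of DTOPs cannot combine polynomial data, polynomial time and consistency, whatever the encoding of output trees. Any two of the three can be achieved together with convergence. Uncompressed trees give polynomial time and consistency, by Theorem 9(c) and [2]. DAGs give polynomial time and data if the learner may fail, by the clocked run in Proposition 12. DAGs also give polynomial data and consistency, in time polynomial in the sample and the target.

Our lower bounds concern encodings of individual trees, and hypotheses that denote DTOP transformations. They do not cover encodings in which the code of an output may depend on its input. We leave this case open, as well as the classification of regular schemas that are not top-down deterministic.

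## A Remaining Proofs

### A.1 Size of Characteristic Samples

We first recall what we need from [2, Definitions 67, 68 and 72, Lemma 69, Proposition 79]. Let can(τ) have n states.

Each state is represented by its *minimal pair*, the least pair (u,v) of an input path and an output path at which it is called. The *boundary* consists of the pairs (ε,v) for the calls in the axiom, and of the pairs (ufi,vv′), where (u,v) is minimal and the f-rule of its state has a call on x_i at v′. Every minimal pair lies in the boundary. Hence the input path of a minimal pair has fewer than n steps.

The algorithm learn_D returns can(τ), up to state names, on every finite S ⊆ τ that satisfies the following conditions.

1. out(S) = out(τ).
2. out((p⁻¹S)_f) = out((p⁻¹τ)_f) for each minimal pair p and each f for which its state has a rule.
3. For such p = (u,v) and f, and each ⊥-leaf v′ of this prefix, if (ufj,vv′)⁻¹τ is not functional, then neither is (ufj,vv′)⁻¹S.
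4. If a boundary pair p and a minimal pair p′ belong to different states with the same domain, then p⁻¹S ∪ p′⁻¹S is not functional.

*Proof of Lemma 11.* A state produces its root symbol through a chain of rules whose right-hand sides are single calls, followed by one rule with a G-labeled root. Repeated states can be removed from the chain. Since can(τ) is earliest, each state thus has two *root witnesses*: trees of size O(n) in its domain on which it produces different roots.

Next, two different states q and q′ with the same domain differ on some tree of size O(n²). To see this, take a separating tree of least height, with root f. Descend simultaneously in rhs(q,f) and rhs(q′,f) through equal output symbols, always keeping two subterms whose values on this tree differ. There are two ways to end.

- We reach two calls on the same variable x_i. Their states have the same domain and are separated by a lower tree. Any tree that separates them, placed as the i-th subtree of f, separates q and q′. This case repeats at most n² times, because the least separating height decreases.
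- We reach two different symbols, a symbol and a call, or two calls on different variables. Root witnesses in at most two subtrees then make the roots of the two values differ.

The remaining subtrees can be taken among the e_E, which gives the bound.

Let W consist of the root witnesses, these separating trees, and all e_E. The inputs of S_τ are

- the trees u[s] with s ∈ W ∩ D_u, where u is ε or the input path of a boundary pair;
- the trees u[f(e_{D_{uf1}},…,e_{D_{ufk}})], where u is the input path of a minimal pair and uf is an npath of D.

There are polynomially many inputs, each of polynomial size. The output on an input s has a DAG of size O(|s|·|τ|), with one node for each node of s and each node of the axiom or of a rule. So ‖S_τ‖ is polynomial in |τ|.

Let S_τ ⊆ S ⊆ τ. All relations in conditions 1 and 2 are nonempty. For each call in the axiom or in a rule, the two root witnesses give examples whose outputs have different labels at the position of that call. This proves conditions 1 and 2. For a call on x_i in a rule, these two examples have the same subtree at ufj for all j ≠ i, which proves condition 3. The separating trees give condition 4.

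On such a sample, learn_D examines only the boundary pairs. There are O(|τ|) of them, each of length O(|τ|). It computes residuals of S, compares subtrees, and computes common prefixes. The first two operations take polynomial time on the shared DAG. By conditions 1 and 2, each common prefix has at most |τ| nodes, and it can be computed top-down with one pointer per example. The total time is polynomial in ‖S‖ + |τ|. □
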